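# The sharp rate of relaxation for the optimal support of the internal null control of the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best location, among sets of prescribed measure, of the null control of minimal $L^2$-norm for the Dirichlet heat equation on an interval. Münch and Periago proved that the optimal cost over unions of at most $N$ intervals converges to the minimum of a relaxed problem posed over densities. We show that the difference is bounded above and below by positive multiples of $N^{-2}$, for every nonzero initial datum in $L^2$, every control time and every volume fraction in $(0,1)$. The upper bound comes from an explicit construction which applies to any density and does not depend on the datum. The lower bound rests on a regularity theorem: every optimal density is continuous, with values strictly between 0 and 1, on some interval.

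**Key words:** Heat equation, Null control, Optimal design, Relaxation, Convergence rate, Partial regularity.

## 1 Introduction and problem statement

Relaxation replaces an unknown control region by a density, whereas an actual device has finitely many pieces. It is therefore natural to ask how much is lost by using only $N$ pieces. We answer this question, up to multiplicative constants, for the design problem introduced by Münch and Periago [10].

Let $\Omega=(0,1)$, $T>0$, $0<L<1$ and $u^0\in L^2(\Omega)$. For $\omega\subset\Omega$, let $J(\chi_\omega)$ be the least value of $\|v\|^2_{L^2((0,T)\times\omega)}$ among the controls $v$ such that
$$u_t-u_{xx}=\chi_\omega v,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u^0,\qquad u(T)=0. \tag{1}$$
Let $\mathcal U_L$ be the set of characteristic functions of open subsets of $\Omega$ of measure $L$. Let $\mathcal U_L^N\subset\mathcal U_L$ correspond to unions of at most $N$ intervals, and put $\overline{\mathcal U}_L=\{\theta\in L^\infty(\Omega;[0,1]):\int_\Omega\theta=L\}$.

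We extend states to $\mathbb R$ as odd 2-periodic functions and densities as even 2-periodic functions. We write $e^{t\Delta}$ for the heat semigroup on $\mathbb R$, and $(\cdot,\cdot)$, $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. After reversing time, the adjoint states which are square integrable on $(0,T)\times\Omega$ form the Hilbert space $\mathcal H=\{e^{t\Delta}\eta_0:\eta_0\in H^{-1}(\Omega)\}$. Set
$$\mathcal L(\theta,\eta)=2(u^0,\eta(T))-\int_0^T\!\!\int_\Omega\theta\eta^2,\qquad \overline J(\theta)=\sup_{\eta\in\mathcal H}\mathcal L(\theta,\eta)=\sup_{\eta\ne0}\frac{(u^0,\eta(T))^2}{\int_0^T\!\int_\Omega\theta\eta^2}. \tag{2}$$
By duality, $J(\chi_\omega)=\overline J(\chi_\omega)$. The three design problems are
$$(P)\ \ \inf_{\mathcal U_L}J,\qquad\quad (P_N)\ \ J_N^*=\inf_{\mathcal U_L^N}J,\qquad\quad (RP)\ \ J^*=\inf_{\overline{\mathcal U}_L}\overline J .$$
It is shown in [10, Section 2.1] that, for every $T>0$,
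$$\|\eta(T)\|^2\le C(L,T)\int_0^T\!\!\int_\Omega\theta\eta^2\qquad\text{for all }\theta\in\overline{\mathcal U}_L,\ \eta\in\mathcal H. \tag{3}$$
The main theorem of [10] states that $\overline J$ is convex and weak-$\star$ continuous, that $(RP)$ has a solution, and that the value of $(P)$ is $J^*$. That paper also proves $J_N^*\to J^*$, without a rate, and gives numerical evidence that $(P)$ has no solution.

Our main result (Theorem 2.3) is that, for every $u^0\neq0$ and every $N\ge1$,
$$\frac{c}{N^2}\le J_N^*-J^*\le\frac{C\,\|u^0\|^2}{N^2}, \tag{4}$$
where $C$ depends on $L,T$ and $c>0$ depends on $L,T,u^0$.

Guo, Xu and Yang [6] studied the relaxed problem in several dimensions as a zero-sum game, and Lemma 2.2 below is a saddle point statement of that kind. They also announce that, in the $L^2$ case, a classical optimal location can be recovered from a relaxed one. If this is read as the solvability of $(P)$, Theorem 2.2 shows that it fails in our setting. Other criteria have been considered: randomized initial data [13], the observability constant in large time [8], and infinite-horizon quadratic costs [1]. Closer to the question of rates are the control cost estimates for finely distributed sets in [11], and the rates for rounding densities to discrete-valued controls in [7]. To our knowledge, neither inequality in (4) was known.

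Section 2.1 proves the upper bound by comparing designs in the convex order. Section 2.2 draws consequences from the optimality condition. Section 2.3 proves the regularity theorem, combining an excess decay argument in the manner of Evans [3] with iterated blow-ups in the spirit of Preiss [12]. Section 2.4 deduces the lower bound.

## 2 Mathematical analysis of $(P_N)$

We write $B_R(x)=(x-R,x+R)$, $B_R=B_R(0)$ and $Q_R=(0,R^2)\times B_R$. Solutions of $\eta_t=\eta_{xx}$ are called caloric.

### 2.1 Relaxation with a rate

We need a local form of Dolecki's pointwise observability estimate [2].

**Lemma 2.1** *Let $a<c<b$, with $(c-a)/(b-a)$ a quadratic irrational, and let $I\subset(a,b)$ be compact. There is $C$ such that every smooth caloric function on $[0,1]\times[a,b]$ satisfies*
$$\int_I\eta(1,x)^2dx\le C\int_0^1\big(\eta(t,a)^2+\eta(t,b)^2+\eta(t,c)^2\big)\,dt .$$

*Proof.* Write $\eta=\eta_1+\eta_2$, where $\eta_1$ has zero initial datum and the same boundary values as $\eta$. The boundary Poisson kernels are bounded on $[0,1]\times(I\cup\{c\})$. On this set, $|\eta_1|$ is thus controlled by the $L^2$-norm of the boundary values.

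Next, $\eta_2=\sum_j a_je^{-\lambda_jt}\sin\big(j\pi\frac{x-a}{b-a}\big)$ with $\lambda_j=j^2\pi^2/(b-a)^2$. By [4], for each $\epsilon>0$,
$$|d_j|\le C_\epsilon e^{\epsilon\lambda_j}\Big\|\sum_i d_ie^{-\lambda_it}\Big\|_{L^2(0,1)}.$$
Since $|\sin(j\pi\frac{c-a}{b-a})|\ge 1/(Cj)$, we get $|a_j|\le Cje^{\lambda_j/2}\|\eta_2(\cdot,c)\|_{L^2(0,1)}$. Summing the series at $t=1$ gives the result. ∎

**Theorem 2.1** *There is $C=C(L,T)$ with the following property. For every $\theta\in\overline{\mathcal U}_L$ and $N\ge1$ there is $\chi_\omega\in\mathcal U_L^N$ such that*
$$J(\chi_\omega)\le\overline J(\theta)+CN^{-2}\|u^0\|^2\qquad\text{for all }u^0\in L^2(\Omega).$$

*Proof.* By (3), $\overline J\le C\|u^0\|^2$ on $\overline{\mathcal U}_L$, so we may assume that $N$ is large.

*Step 1: construction.* Let $n=\lfloor (N-1)/2\rfloor$ and $\ell=1/(n(1+\sqrt2))$. Divide $\Omega$ into $2n$ cells $[x_i,x_{i+1}]$ of lengths alternately $\ell$ and $\sqrt2\,\ell$, and extend this grid by reflection and periodicity. Put $\varepsilon=3\ell$ and $\vartheta=\theta*\frac1{2\varepsilon}e^{-|x|/\varepsilon}$. Then
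$$\vartheta-\theta=\varepsilon^2\vartheta'',\qquad0<\vartheta<1,\qquad|\vartheta'|\le\min(\vartheta,1-\vartheta)/\varepsilon .$$

Consider a cell of length $d\le\varepsilon/2$ on which $\vartheta$ has mean $\bar\vartheta$. There $|\vartheta'|\le2\sqrt e\,\bar\vartheta(1-\bar\vartheta)/\varepsilon$. Hence the barycenter of $1-\vartheta$ lies within $\sqrt e\,d^2\bar\vartheta/(6\varepsilon)\le d\bar\vartheta/4$ of the midpoint. Remove from the cell the closed interval with the same mass and barycenter as $1-\vartheta$. Two end pieces remain, each of length at least $d\bar\vartheta/4$. Doing this in every cell leaves a set $\omega\subset\Omega$ of measure $L$ with $2n+1\le N$ components.

On each cell, $\chi_\omega-\vartheta$ has two vanishing moments and signs $+,-,+$. It is therefore the second derivative of a function with values in $[0,d^2\bar\vartheta]$ which vanishes, with its derivative, at both ends. Adding $\varepsilon^2\vartheta$ gives an even 2-periodic function $K$ with
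$$K''=\chi_\omega-\theta,\qquad0\le K\le C\ell^2\vartheta .$$

*Step 2: comparison of the observations.* For $\eta\in\mathcal H$, let $F(\tau)=\int_\tau^T\!\int_\Omega\chi_\omega\eta^2$ and $G(\tau)=\int_\tau^T\!\int_\Omega\theta\eta^2$. For $\tau>0$ we have
$$\partial_x^2\int_\tau^T\eta^2dt=2\int_\tau^T\eta_x^2\,dt+\eta(T)^2-\eta(\tau)^2\ge-\eta(\tau)^2 .$$
Multiplying by $K$ and integrating by parts gives
$$G(\tau)\le F(\tau)+C\ell^2\int_\Omega\vartheta\,\eta(\tau)^2. \tag{5}$$

Any three consecutive cells include both lengths. So $(x_i-x_{i-1})/(x_{i+2}-x_{i-1})$ is one of four quadratic irrationals. For a small absolute $c>0$ and almost every $|s|\le c\ell\vartheta(x_i)$, the points $x_{i-1}+s$, $x_i+s$, $x_{i+2}+s$ lie in the extension of $\omega$. Apply Lemma 2.1 to these points, at scale $\ell$, and integrate in $s$. For $\tau\ge\ell^2$ this gives
$$\ell^2\int_{x_i}^{x_{i+1}}\vartheta\,\eta(\tau)^2\le C\int_{\tau-\ell^2}^\tau\int_{x_{i-2}}^{x_{i+3}}\chi_\omega\eta^2 .$$
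Summing over $i$ and using (5), we find an absolute $C_0\ge2$ such that
$$G(\tau)\le F(\tau)+C_0\big(F(\tau-\ell^2)-F(\tau)\big).$$
With $q=1-1/C_0$, this reads $(1-q)G(\tau)\le F(\tau-\ell^2)-qF(\tau)$. Take $j_0=\lfloor T/(2\ell^2)\rfloor$ and telescope:
$$\sum_{j=1}^{j_0}(1-q)q^{j-1}G(j\ell^2)\le F(0). \tag{6}$$

*Step 3: conclusion.* Let $\tau\le T/2$ and $\tilde\eta=\eta(\cdot+\tau)$. By (3) in time $T/4$, we have $\|\tilde\eta(T/4)\|^2\le CG(\tau)$. Hence
$$\int_0^T\!\!\int_\Omega\theta\tilde\eta^2\le(1+C\tau)G(\tau),\qquad\|\tilde\eta(T)-\eta(T)\|\le C\tau\,G(\tau)^{1/2}.$$
Applying (2) to $\tilde\eta$, we obtain $(u^0,\eta(T))^2\le\big(\overline J(\theta)+C\tau\|u^0\|^2\big)G(\tau)$. Insert this in (6) and use the convexity of $s\mapsto1/s$. The result is
$$J(\chi_\omega)\le(1-q^{j_0})^{-1}\big(\overline J(\theta)+C\ell^2\|u^0\|^2\big).$$
Since $q^{j_0}\le C\ell^2$ and $\ell\le C/N$, the proof is complete. ∎

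### 2.2 First-order optimality condition

In Sections 2.2 and 2.3 we fix $u^0\ne0$ and a solution $\theta$ of $(RP)$.

**Lemma 2.2** *There are $\varphi\in\mathcal H\setminus\{0\}$ and $\lambda>0$ such that $\mathcal L(\cdot,\varphi)\ge J^*$ on $\overline{\mathcal U}_L$ and, with $\psi=\int_0^T\varphi^2dt$,*
$$\int_0^T\!\!\int_\Omega\theta\varphi\eta=(u^0,\eta(T))\quad\text{for all }\eta\in\mathcal H, \tag{7}$$
$$\theta=1\text{ a.e. on }\{\psi>\lambda\},\qquad\theta=0\text{ a.e. on }\{\psi<\lambda\}. \tag{8}$$

*Proof.* The function $\mathcal L$ is affine and weak-$\star$ continuous in its first variable, which ranges over a compact convex set. It is concave and continuous in the second. Sion's minimax theorem [14] gives $J^*=\sup_\eta\min_{\theta'}\mathcal L(\theta',\eta)$.

The inner minimum is concave and continuous in $\eta$. It tends to $-\infty$ at infinity in $\mathcal H$, as the choice $\theta'\equiv L$ shows. So it has a maximizer $\varphi$, and $(\theta,\varphi)$ is a saddle point. This gives (7), and hence $\varphi\neq0$.

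It also shows that $\theta$ maximizes $\int_\Omega\theta'\psi$ over $\overline{\mathcal U}_L$, and the bathtub principle gives (8). Finally $\psi>0$ a.e. by analyticity, and $L<1$, so $\lambda>0$. ∎

By (7), the solution $y$ of $-y_t-y_{xx}=\theta\varphi$ with $y(T)=-u^0$ satisfies
$$y(0)=0. \tag{9}$$
We also set
$$p=(\psi-\lambda)_+,\qquad V_h=\sum_{j\ge1}\frac{(2h)^j}{j!}\int_h^{T+h}|\partial_x^j\varphi|^2dt .$$

**Lemma 2.3** *For every $h>0$,*
$$\int_0^h\!\!\int_\Omega\theta\varphi^2\le Ch, \tag{10}$$
$$\theta\Big(V_h+\int_T^{T+h}\varphi^2dt\Big)\le\theta\int_0^h\varphi^2dt+e^{h\Delta}p-p\qquad\text{a.e. in }\mathbb R. \tag{11}$$
*Moreover, $\operatorname{ess\,inf}\theta=0$, and there is no interval on which $\theta=0$ a.e.*

*Proof.* Take $\eta=\varphi-\varphi(\cdot+h)$ in (7). Since $2\varphi\eta\ge\varphi^2-\varphi(\cdot+h)^2$,
$$\int_0^h\!\!\int_\Omega\theta\varphi^2\le\int_T^{T+h}\!\!\int_\Omega\theta\varphi^2+2\big(u^0,\varphi(T)-\varphi(T+h)\big)\le Ch .$$

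Parseval's identity for Hermite polynomials gives
$$e^{h\Delta}\big(\varphi(t)^2\big)=\sum_{j\ge0}\frac{(2h)^j}{j!}|\partial_x^j\varphi(t+h)|^2 .$$
Hence $e^{h\Delta}\psi-\psi=V_h+\int_T^{T+h}\varphi^2-\int_0^h\varphi^2$. By (8), $\theta(\psi-\lambda)=p$, while $\theta e^{h\Delta}(\psi-\lambda)\le e^{h\Delta}p$. This proves (11).

Suppose that $\theta\ge c>0$. Integrate (11) over $\Omega$, divide by $h$, and let $h\to0$. By (10), $\varphi_x\in L^2((0,T)\times\Omega)$. Then $\psi(x)\le Cx$, and (8) forces $\theta=0$ near $0$, a contradiction.

Finally, suppose that $\theta=0$ a.e. on $(a,b)\subset\Omega$, and let $f=\int_0^\infty e^{t\Delta}(\theta\varphi(t))\,dt$. By (7), the integral over $(0,T)$ equals $e^{T\Delta}u^0$, and the rest is also in the range of $e^{T\Delta}$. Thus $f$ extends to an entire function of period 2. Write $\varphi=\sum_j a_je^{-j^2\pi^2t}\sin j\pi x$, where $a_j=O(j)$. For $a<x<b$,
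$$f(x)=\sum_j\frac{a_j}{2j\pi}\int_{\mathbb R}e^{-j\pi|x-x'|}\theta(x')\sin(j\pi x')\,dx'=\sum_j\big(c_je^{-j\pi(x-a)}+d_je^{-j\pi(b-x)}\big),$$
with bounded $c_j,d_j$. The last series converges for $a<\operatorname{Re}x<b$ and has period $2i$. So $f$ is entire and doubly periodic, hence constant. Being odd, it is zero. Therefore $\int_0^\infty\!\int_\Omega\theta\varphi^2=\lim_{\epsilon\to0}(f,\varphi(\epsilon))=0$, and (7) gives $u^0=0$, a contradiction. ∎

The last statement is akin to the irregularity of optimal adjoint states for boundary control found by Micu and Zuazua [9].

### 2.3 Regularity of optimal densities on an interval

Given $x_0\in\mathbb R$, $0<r<\sqrt T$, $\gamma>0$ and $\alpha\ne0$, define
$$\nu=\frac{\theta(x_0+rx)}\gamma,\quad\phi=\frac{\varphi(r^2t,x_0+rx)}\alpha,\quad z=\frac{y(r^2t,x_0+rx)}{\gamma\alpha r^2},\quad\Psi=\frac{\psi(x_0+rx)-\lambda}{\alpha^2r^2}.$$
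Put $T'=T/r^2$, $P=\nu\Psi_+$ and $b=\Psi-\int_0^1\phi^2dt$. The function $b$ is smooth, since it differs from $\int_1^{T'}\phi^2dt$ by a constant. Inequality (11) holds with $(\nu,\phi,P,T')$ in place of $(\theta,\varphi,p,T)$. By (9),
$$\phi_t=\phi_{xx},\qquad-z_t-z_{xx}=\nu\phi,\qquad z(0)=0. \tag{12}$$
We measure the distance to the model solution $(\nu,\phi,z)=(1,1,-t)$ by the excess $\mathcal E=\mathcal E(x_0,r,\gamma,\alpha)>0$, where
$$\mathcal E^2=\iint_{Q_1}\big[(1+\nu)(\phi-1)^2+(z+t)^2\big]+\sup_{B_1}|b'''|^2 .$$

We use interior estimates for the heat equation freely. They hold up to the final time for the forward equation, and up to $t=0$ for the backward one. We also use the following fact.

**(F)** If $f_n$ is bounded in $L^2(0,\tau;L^1(\mathbb R))$, then the solutions of $-s_t-s_{xx}=f_n$, $s(\tau)=0$ are precompact in $L^2(0,\tau;H^1_{loc})\cap C([0,\tau];L^2_{loc})$.

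Indeed, $L^1\subset H^{-3/4}$, so they are bounded in $L^2(H^{5/4})\cap H^1(H^{-3/4})$, and the Aubin–Lions lemma applies.

Fix a smooth function $\beta(t)$ with $0\le\beta\le1$, equal to 1 for $t\le1/2$ and to 0 for $t\ge3/4$.

**Lemma 2.4 (Decay of the excess)** *There are $\kappa,\epsilon_0\in(0,1)$ and $C_1$ with the following property. If $\gamma\le1/2$ and $\mathcal E=\mathcal E(x_0,r,\gamma,\alpha)\le\epsilon_0$, then there are $\gamma',\alpha'$ such that*
$$|\gamma'/\gamma-1|+|\alpha'/\alpha-1|\le C_1\mathcal E,\qquad\mathcal E(x_0,\kappa r,\gamma',\alpha')\le\mathcal E/2 .$$

*Proof.* Consider any sequence of parameters with $\gamma\le1/2$ and $\mathcal E\to0$. We omit the index and extract subsequences freely. We shall find $\gamma',\alpha'$ satisfying the first inequality and such that
$$\limsup\mathcal E(x_0,\kappa r,\gamma',\alpha')/\mathcal E\le C\kappa^{1/2}\qquad\text{for all }\kappa\le1/4 .$$
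All constants are absolute, so the lemma then follows by contradiction.

*Step 1: compactness.* Put $w=(\phi-1)/\mathcal E$, $g=(\nu-1)/\mathcal E$ and $s=(z+t)/\mathcal E$. Then
$$-s_t-s_{xx}=g+\nu w,\qquad s(0)=0 .$$
Testing with $\beta(t)\zeta(x)$, for a fixed cutoff $\zeta\geq0$, gives $\int\zeta\nu\le C+C\mathcal E(\int\zeta\nu)^{1/2}$. So $\nu$ is bounded in $L^1(B_{0.9})$. The same test then gives, whenever $\mathcal E\le1$,
$$\Big|\int(\nu-1)\zeta\Big|\le C\mathcal E\|\zeta\|_{C^2}\qquad\text{for }\zeta\in C_c^2(B_{0.9}). \tag{13}$$
Thus $\nu\to1$ as measures on $B_{0.9}$, and $g$, $s$, $w$ have weak limits $\bar g,\bar s,\bar w$. The convergence of $w$ is locally smooth for $t>0$. Also $\int_0^\tau\!\int_{B_{0.9}}\nu|w|\le C\sqrt\tau$, so that $-\bar s_t-\bar s_{xx}=\bar g+\bar w$ and $\bar s(0)=0$.

Let $s^1$ be the solution in (F) with source $\chi_{B_{0.9}}\nu w$ and $\tau=1$. As $g$ does not depend on time, $\partial_t(s-s^1)$ solves the homogeneous backward equation. Since $s(0)=0$, the function $s-s^1+s^1(0)$ is therefore bounded in $C^2([0,3/4]\times B_{0.8})$. Consequently, on this rectangle, $s=\tilde s-s^1(0)$ with $\tilde s$ precompact in $L^2(H^1)$ and $s^1(0)$ precompact in $L^2$.

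Localizing the bound for $w$ in $L^2(L^2)\cap H^1(H^{-2})$, the trace theorem shows that $w(0)$ is bounded in $H^{-1}(B_{0.8})$. The identity $\partial_x^2\int\beta w\,dt=-w(0)-\int\beta'w\,dt$ then bounds $\int\beta w\,dt$ in $H^1(B_{0.8})$.

Now let $0\le\zeta\in C_c^\infty(B_{3/4})$. Testing with $\beta\zeta w(\cdot+\epsilon)$ and letting $\epsilon\to0$ gives
$$\iint\beta\zeta(g+\nu w)w=\iint w\big[(\beta'\zeta+\beta\zeta'')s+2\beta\zeta'\tilde s_x\big]+2\int s^1(0)\,\partial_x\Big(\zeta'\!\int\beta w\,dt\Big). \tag{14}$$
Each term on the right pairs a weakly convergent sequence with a strongly convergent one. So (14) is bounded and passes to the limit.

*Step 2: a Caccioppoli inequality.* Define $q$ by
$$\Psi/\mathcal E=q+2\int\beta w\,dt+\mathcal E\int\beta w^2dt .$$
Then $\mathcal Eq=b+\int_0^1\beta\,dt+\int_0^1(1-\beta)\phi^2dt$, so $|q'''|\le C$ on $B_{3/4}$. By (8) and $\gamma\le1/2$, we have $(\nu-1)\Psi\ge|\Psi|$. Multiply this by $\zeta/\mathcal E^2$, integrate, and write $2gw=2(g+\nu w)w-2\nu w^2$. We obtain
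$$\mathcal E^{-2}\int\zeta|\Psi|+\iint\beta\zeta(1+\nu)w^2\le\int\zeta gq+2\iint\beta\zeta(g+\nu w)w. \tag{15}$$

First choose $\zeta=1$ on $B_{2/3}$. Then
$$\|q\|_{C^2(B_{3/4})}\le C+C\int\zeta|q|\le C+C\mathcal E^{-1}\int\zeta|\Psi| .$$
By (13) and (14), the right side of (15) is at most $C+C\mathcal E^{-1}\int\zeta|\Psi|$, and the last term is absorbed on the left. Hence $\int\zeta|\Psi|\le C\mathcal E^2$. It follows that $q\to\bar q$ in $C^2$, with $\|\bar q\|_{C^{2,1}}\le C$, and that
$$\bar q+2\int\beta\bar w\,dt=0\quad\text{on }B_{2/3}.$$

Differentiating twice shows that $\bar w(0)=\frac12\bar q''-\int\beta'\bar w\,dt$ is Lipschitz on $B_{2/3}$. Thus $|\bar w_x|\le C$ and $|\bar w_t|\le Ct^{-1/2}$ on $(0,1]\times B_{0.6}$. The function $\bar s_t$ solves the backward equation with source $\bar w_t$, so Duhamel's formula shows that it is Hölder continuous up to $t=0$. Put $w_0=\bar w(0,0)$ and $s_0=\bar s_t(0,0)$. These are bounded by $C$, and
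$$|\bar w-w_0|\le C\kappa,\qquad|\bar s-s_0t|\le C\kappa^{5/2}\qquad\text{on }Q_\kappa .$$

Next choose $\zeta$ supported in $B_{1/2}$ and equal to 1 on $B_{1/4}$. Test the limit equation with $\beta\zeta\bar w$, after mollifying $\bar w$ in $x$. This identifies the limit of (14) as $\langle\bar g,\zeta\int\beta\bar w\,dt\rangle+\iint\beta\zeta\bar w^2$. The terms containing $\bar g$ cancel in the limit of (15), leaving
$$\limsup\iint\beta\zeta(1+\nu)w^2\le2\iint\beta\zeta\bar w^2 .$$
The corresponding integrals over $t\ge\tau$ converge for each $\tau>0$, so no mass concentrates at $t=0$. Therefore
$$\iint_{Q_\kappa}(1+\nu)(w-w_0)^2\to2\iint_{Q_\kappa}(\bar w-w_0)^2\le C\kappa^5 .$$

*Step 3: the new parameters.* Take $\alpha'=\alpha(1+\mathcal Ew_0)$ and $\gamma'\alpha'=\gamma\alpha(1-\mathcal Es_0)$. By Step 2 and the strong convergence of $s$, the integral part of the new squared excess is at most $(C\kappa+o(1))\mathcal E^2$. The new function $b$ is $(\alpha/\alpha'\kappa)^2\big(b+\int_{\kappa^2}^1\phi^2dt\big)(\kappa x)$. Since $\partial_x^3\int_{\kappa^2}^1\bar w\,dt=\bar w_x(1)-\bar w_x(\kappa^2)$ is bounded, its third derivative is at most $(C\kappa+o(1))\mathcal E$. ∎

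It remains to find one interval on which the excess is small. Define
$$m(x,r)=\int_{B_r(x)}\theta,\qquad k(x,r)=\sup_{0<h\le r^2}\frac1h\int_0^h\!\!\int_{B_r(x)}\theta\varphi^2,$$
$$A(x,r)=r^5mk+r^3m\int_{B_r(x)}p+\int_0^{\min(r^2,T)}\!\!\int_{B_r(x)}y^2,\qquad\Lambda(x,r)=r^{-11}mA .$$
By Lemma 2.3, $m$ and $A$ are positive and finite. They are nondecreasing under inclusion of intervals, and $mA\le Cr^8$ for $r\ge1$.

Call a sequence $(x_n,r_n)$ *admissible* if
$$r_n\to0,\qquad\gamma_n:=m(x_n,r_n)/r_n\to0,\qquad\Lambda(x_n,2^ir_n)\le\Lambda(x_n,r_n)\ \text{ for all }i\in\mathbb N .$$
Define $\alpha_n>0$ by $A=r_n^5m^2\alpha_n^2$ at $(x_n,r_n)$, and rescale with the parameters $(x_n,r_n,\gamma_n,\alpha_n)$. Let $k_n$ be defined like $k$, from $\nu_n$ and $\phi_n$. We identify $\nu_n$ with the measure $\nu_n\,dx$. Then
$$\nu_n(B_1)=1,\qquad k_n(0,1)+\int_{B_1}P_n+\iint_{Q_1}z_n^2=1. \tag{16}$$
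By admissibility, each of these four quantities, taken at radius $R\ge1$, is at most $(2R)^{11}$.

**Lemma 2.5 (Compactness)** *Along a subsequence of any admissible sequence, $\nu_n\to\nu$ weakly as measures, $\phi_n\to\phi$ in $C^\infty((0,\infty)\times\mathbb R)$, and $z_n\to z$ in each $L^2(Q_R)$. The functions $b_n'''$ are locally uniformly bounded. The limit satisfies (12), and $\phi\nu\neq0$. For every $h>0$ and every bounded Borel set $E$,*
$$\int_E\int_h^\infty\big(2h\phi_x^2+2h^2\phi_{xx}^2\big)\,dt\,d\nu\le\int_E\int_0^h\phi^2dt\,d\nu. \tag{17}$$

*Proof.* *Step 1: bounds.* Multiply the rescaled (11) by $0\le\zeta\in C_c^\infty(\mathbb R)$. For bounded $h$ we have $|e^{h\Delta}\zeta-\zeta|\le Che^{-|x|}$. The polynomial bounds on $k_n$ and $P_n$ therefore give
$$\int\zeta\nu_n\Big(V_h+\int_0^{2h}\phi_n^2dt+\int_{T_n'}^{T_n'+h}\phi_n^2dt\Big)\le Ch. \tag{18}$$
The Hermite identity gives $e^{h\Delta}\int_0^h\phi_n^2dt\le V_h+\int_h^{2h}\phi_n^2dt$. Hence
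$$\int e^{h\Delta}(\zeta\nu_n)\int_0^h\phi_n^2\,dt\,dx\le Ch. \tag{19}$$
As $\nu_n(B_1)=1$, this bounds $\phi_n$ in every $L^2(Q_R)$. The convergences now follow from interior estimates and (F). The bound on $k_n$ controls the times near zero, so (12) passes to the limit.

By (18), $\int\zeta\nu_n\int_h^{2h}|\partial_x^j\phi_n|^2dt\le C_jh^{1-j}$. Sobolev's inequality in time, with $\partial_t=\partial_x^2$, then gives
$$\int\zeta\nu_n|\partial_x^j\phi_n(t)|^2\le C_jt^{-j}\qquad(0<t\le3,\ j\ge0). \tag{20}$$

By (18) with $h=1$, there is $\xi_n\in B_1$ at which $V_1+\int_{T_n'}^{T_n'+1}\phi_n^2dt\le C$. Taylor's series in $x$ at $\xi_n$ bounds $\partial_x^j\phi_n(\cdot,x)$ in $L^2(1,T_n'+1)$ for each $j\ge1$. It also bounds $\phi_n(\cdot,x)$ in $L^2(T'_n,T_n'+1)$. Both bounds are locally uniform in $x$. Using Sobolev's inequality in time again, we conclude that
$$b_n'''=2\big[\phi_n\partial_x\phi_n\big]_{t=1}^{t=T_n'}+4\int_1^{T_n'}\partial_x\phi_n\,\partial_x^2\phi_n\,dt$$
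is locally uniformly bounded.

*Step 2: $P_n\to0$ in $L^1_{loc}$.* Fix $\tau\in(0,1)$. The smooth function $f_n=\Psi_n-\int_0^\tau\phi_n^2dt$ satisfies $f_n''\ge-\phi_n(\tau)^2\ge-C$ on $B_{R+1}$. By (8), $f_n\le0$ outside a subset of $B_{R+1}$ of measure at most $\gamma_n\nu_n(B_{R+1})\to0$. So each point of $B_R$ lies between two points, at distance $o(1)$ from it, where $f_n\le0$. Hence $f_n\le o(1)$ on $B_R$, and $\limsup\int_{B_R}P_n\le C_R\tau$, with $C_R$ independent of $\tau$. This proves the claim. Passing to the limit in (11) gives (17).

*Step 3: $\phi\nu\ne0$.* The limits $z$ and $\phi\nu$ have polynomial growth. We may therefore test (12) with $e^{t\Delta}\eta_0$, where $\hat\eta_0\in C_c^\infty(\mathbb R)$. Testing up to time $t$ shows that $z$ is the only solution of (12) with polynomial growth. Testing over all times gives
$$\int_0^\infty\!\!\int\phi\;e^{t\Delta}\eta_0\,d\nu\,dt=0\qquad\text{if }\hat\eta_0\in C_c^\infty(\mathbb R\setminus\{0\}). \tag{21}$$

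Suppose that $\phi\nu=0$. Then $z=0$. By (16) and Step 2, it suffices to prove that $k_n(0,1)\to0$.

Let $0\le\zeta\in C_c^\infty(B_2)$ equal 1 on $B_1$, and let $\beta_1(t)=\beta(t/2)$. Put $e_n(t)=\int\zeta\nu_n\phi_n(t)^2$. This is bounded by (20) and tends to 0 for each $t>0$. For $0<h\le1$, set
$$u=\frac{\phi_n-\phi_n(\cdot+h)}h=-\frac1h\int_0^h\partial_x^2\phi_n(\cdot+\sigma)\,d\sigma .$$
Define $D_0=\zeta$ and $D_{l+1}=\partial_x^2D_l-D_l\partial_x^2$. Each $D_l$ has order at most $l$, with coefficients supported in $\operatorname{supp}\zeta$. The function $U=\sum_{l=0}^5\frac{t^l}{l!}D_lu$ satisfies
$$U_t-U_{xx}=-\frac{t^5}{5!}D_6u .$$
Interior estimates give $|\partial_x^ju|\le Ct^{-7/4-j/2}$. So $(\partial_t-\partial_x^2)(\beta_1U)$ is bounded uniformly in $n$ and $h$.

Test (12) with $\beta_1U$, replacing $u$ at first by $u(\cdot+\epsilon)$ and then letting $\epsilon\to0$. This gives $|\iint\nu_n\phi_n\beta_1U|\le C\iint_{Q_2}|z_n|\to0$. By (20), the terms of $U$ with $l\ge1$ have norm at most $Ct^{-1/2}$ in $L^2(\nu_n)$. Their contribution to the integral is thus at most
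$$C\int_0^2t^{-1/2}\Big(\int_{B_2}\nu_n\phi_n(t)^2\Big)^{1/2}dt,$$
which tends to 0 by dominated convergence. For the term $l=0$ we have
$$2\iint\beta_1\zeta\nu_n\phi_nu\ge\frac1h\int_0^\infty\beta_1(t)\big(e_n(t)-e_n(t+h)\big)dt\ge\frac1h\int_0^he_n-C\int_1^3e_n .$$
Hence $\frac1h\int_0^he_n\to0$ uniformly in $h\le1$, as required. ∎

**Lemma 2.6** *There is an admissible sequence whose limit $\phi$ is a nonzero constant.*

*Proof.* *Step 1: admissible sequences exist.* Multiply (11) by $\zeta/h$, where $\zeta$ is a cutoff between $B_r(x)$ and $B_{2r}(x)$, and let $h\to0$. We get
$$\int_{B_r(x)}\theta\varphi(T)^2\le k(x,2r)+Cr^{-2}\int_{B_{2r}(x)}p .$$

Fix $\epsilon>0$. By Lemma 2.3 and the analyticity of $\varphi(T)$, there is a Lebesgue point $x_0$ with $\theta(x_0)<\epsilon/8$ and $\varphi(T,x_0)\ne0$. Choose $r_0\le\epsilon$ such that $m(x_0,2r)\le\epsilon r$ for $r\le r_0$, and $\varphi(T)^2$ is bounded away from zero on $B_{2r_0}(x_0)$. Then
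$$\Lambda(x,2r)\ge c\,r^{-6}m(x,r)^3\qquad\text{for }x\in B_{r_0}(x_0),\ r\le r_0 .$$
Let $\Lambda_0<\infty$ be the supremum of $\Lambda$ over all centers and all radii $r\ge r_0$.

For small $d>0$, Lemma 2.3 provides a Lebesgue point $x\in B_d(x_0)$ with $\theta(x)>0$. Let $\rho\ge0$ be the least number such that $m(x,r)\le\epsilon r$ on $[\rho,r_0]$. Then $\rho\le d$. If $\rho>0$, we have $m(x,\rho)=\epsilon\rho$, and so $\Lambda(x,2\rho)\ge c\epsilon^3d^{-3}$. If $\rho=0$, then $\Lambda(x,r)\to\infty$ as $r\to0$.

In both cases, for $d$ small enough, there is a positive $r_1\ge\rho$ with $\Lambda(x,r_1)>\Lambda_0$. Let $r$ maximize $\Lambda(x,\cdot)$ over $\{2^ir_1:i\ge0\}$. Then $\rho\le r<r_0$, so $m(x,r)\le\epsilon r$. Letting $\epsilon\to0$ produces an admissible sequence.

*Step 2: iterating the blow-up.* Let $(\nu,\phi)$ be a limit with $\phi$ nonconstant. Put $S_\delta=\int_0^\delta\phi_x^2dt$ and $S=S_\infty$. By (17) and the bound on $k_n$, $S\in L^1_{loc}(\nu)$. Let $\xi$ satisfy
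$$\liminf_{\rho\to0}\nu(B_\rho(\xi))/\rho>0 .$$
This holds at $\nu$-almost every point. We claim that some admissible sequence has a limit $(\nu',\phi')$ of the form
$$\nu'=\lim_l\frac{\nu(\xi+\rho_l\,\cdot)}{\mu_l},\qquad\phi'=\lim_l\frac{\phi(\rho_l^2t,\xi+\rho_lx)}{a_l},$$
with $\rho_l\to0$ and $\mu_l,a_l>0$. We also claim that $\liminf a_l>0$ if $S(\xi)>0$.

Since $\phi$ is analytic in $x$ and nonconstant, $\phi_x(\cdot,\xi)$ and $\phi_{xx}(\cdot,\xi)$ are not both identically zero. So (17), with $h=\rho^2$, gives for small $\rho$
$$\liminf_nk_n(\xi,\rho)\ge c\rho^2\nu(B_\rho(\xi)).$$
If $S(\xi)>0$, the factor $\rho^2$ can be omitted.

Consider $\Lambda_n(\rho)=\Lambda(x_n+r_n\xi,\rho r_n)/\Lambda(x_n,r_n)$. By admissibility and the definition of $A$,
$$\rho^{-6}\nu_n(B_\rho(\xi))^2k_n(\xi,\rho)\le\Lambda_n(\rho)\le C(1+1/\rho)^{11}.$$
Thus $\liminf_n\Lambda_n(\rho)\ge c/\rho$ for small $\rho$. Given $l$, choose a dyadic $\rho'$ with $c/\rho'>C(1+l)^{11}$. For large $n$, a maximizer of $\Lambda_n$ over dyadic $\rho\ge\rho'$ lies in $[\rho',1/l)$. It takes one fixed value $\rho_l$ for infinitely many $n$.

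Choose such an index $n=n_l$, large enough. Then $(x_n+r_n\xi,\rho_lr_n)$ is admissible as $l\to\infty$. Its rescaled functions are obtained from $(\nu_n,\phi_n)$ with the constants $\mu_l=\nu_n(B_{\rho_l}(\xi))$ and $a_l$, where $a_l^2\ge k_n(\xi,\rho_l)/\mu_l$. For fixed $l$, these constants stay away from zero as $n\to\infty$. Hence, if $n_l$ is large enough, replacing $(\nu_n,\phi_n)$ by $(\nu,\phi)$ does not change the limit. Finally, if $S(\xi)>0$, the polynomial bound for the new sequence gives
$$4^{11}\mu_la_l^2\ge k_n(\xi,2\rho_l)\ge c\,\nu(B_{2\rho_l}(\xi))\ge c\mu_l/2 .$$
The claims follow.

*Step 3: conclusion.* We first show that *any limit with $\phi$ nonconstant satisfies $\nu(\{S>0\})>0$.*

The support of $\nu$ has no isolated point. Otherwise Step 2 at that point would give a limit $\nu'$ supported at $0$. By (21), the Laplace transform of $\phi'(\cdot,0)$ would vanish on $(0,\infty)$. Then $\phi'\nu'=0$, contrary to Lemma 2.5. Now, if $S=0$ $\nu$-a.e., then $\phi_x(t,\cdot)$ vanishes on $\operatorname{supp}\nu$ for every $t$. By analyticity it vanishes identically, and $\phi$ is constant.

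Take the limit of the sequence from Step 1. If $\phi$ is constant, we are done. Otherwise apply Step 2 at a point $\xi$ with $0<S(\xi)<\infty$ which is a Lebesgue point, for $\nu$, of each $S_\delta$ with $\delta$ rational. For every $R>1$ and every such $\delta$,
$$\int_{B_R}\int_{1/R}^R|\phi'_x|^2dt\,d\nu'\le\liminf_l\frac1{\mu_la_l^2}\int_{B_{R\rho_l}(\xi)}S_\delta\,d\nu\le C_RS_\delta(\xi).$$
Letting $\delta\to0$ shows that $\int_0^\infty|\phi'_x|^2dt=0$ $\nu'$-a.e. By the statement just proved, $\phi'$ is constant. It is nonzero by Lemma 2.5. ∎

**Theorem 2.2** *Let $u^0\neq0$, let $\theta$ be any solution of $(RP)$, and let $\varphi$ be as in Lemma 2.2. There are an open interval $I\subset\Omega$, positive constants $\delta,a,C$, and a continuous function $\varphi_0$ on $I$ such that $\theta$ has a continuous representative on $I$ and*
$$\delta\le\theta\le\tfrac12,\qquad|\varphi_0|\ge\delta,\qquad|\varphi(t,\cdot)-\varphi_0|\le Ct^a\qquad\text{on }I,\quad0<t\le T .$$
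*In particular, $(P)$ has no solution, even among measurable sets of measure $L$.*

*Proof.* Take the sequence of Lemma 2.6, with $\phi\equiv c\ne0$. By (21), the Fourier transform of $\nu$ is supported at the origin. So $\nu$ has a nonzero, nonnegative polynomial density. By the uniqueness of $z$,
$$z=-c\sum_{j\ge0}(-1)^j\frac{t^{j+1}}{(j+1)!}\,\nu^{(2j)}(x).$$

Choose $\xi$ with $\nu(\xi)>0$. In a fixed neighborhood of $\xi$, $e^{\tau\Delta}(\zeta\nu)$ is bounded below uniformly in $\tau\le1$, for a suitable cutoff $\zeta$. So (19) and the bound on $k_n$ give $\limsup_n\int_0^\tau\!\int(1+\nu_n)\phi_n^2\le C\tau$ there. Hence $\iint(1+\nu_n)(\phi_n-c)^2\to0$ near $(0,\xi)$, up to $t=0$. With the formula for $z$ and the bound on $b_n'''$, this gives for small $\rho$
$$\limsup_n\mathcal E\big(x_n+r_n\xi,\ \rho r_n,\ \gamma_n\nu(\xi),\ c\alpha_n\big)\le C\rho .$$

We thus have parameters $(x_0,r,\gamma,\alpha)$ with $\gamma\le1/4$ and with excess $\epsilon_1$ as small as we wish. By interior estimates, $\mathcal E(x,r/2,\gamma,\alpha)\le C\epsilon_1$ for all $x\in B_{r/4}(x_0)$. For small $\epsilon_1$, Lemma 2.4 can be iterated at each such $x$. It yields parameters $\gamma_j(x),\alpha_j(x)$ at the radii $r_j=\kappa^jr/2$, with excess at most $C\epsilon_12^{-j}$.

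The ratios $\gamma_j/\gamma$ and $\alpha_j/\alpha$ stay in $[1/2,2]$. The parameters converge uniformly, with error $O(2^{-j})$, to limits $\gamma_\infty(x)$ and $\varphi_0(x)$. Interior estimates give $|\varphi(t,x)-\alpha_j(x)|\le C2^{-j}$ for $r_{j+1}^2\le t\le r_j^2$. This proves the estimate on $\varphi$, and the continuity of $\varphi_0$. By (13), the mollifications of $\theta$ at scale $r_j$ converge uniformly to $\gamma_\infty$. So $\theta=\gamma_\infty$ a.e., and $\gamma_\infty$ is continuous with values in $[\gamma/2,1/2]$.

By symmetry and periodicity, a subinterval can be placed in $\Omega$. The last assertion follows because an optimal set would give a solution of $(RP)$. ∎

### 2.4 Optimality of the rate

**Theorem 2.3** *Let $T>0$, $0<L<1$ and $u^0\in L^2(\Omega)\setminus\{0\}$. There are $C=C(L,T)$ and $c=c(L,T,u^0)>0$ such that (4) holds for every $N\ge1$.*

*Proof.* The upper bound is Theorem 2.1, applied to a solution of $(RP)$.

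Suppose that the lower bound fails. Then there are $N_j\ge1$ and $\chi_j\in\mathcal U_L^{N_j}$ with $N_j^2(J(\chi_j)-J^*)\to0$. Along a subsequence, $\chi_j$ converges weak-$\star$ to a solution $\theta$ of $(RP)$. Take $\varphi$, $I$, $\varphi_0$ and $\delta\le1/2$ from Theorem 2.2, and put $g_j=\theta-\chi_j$. By Lemma 2.2, for all $\eta\in\mathcal H$,
$$J(\chi_j)\ge\mathcal L(\chi_j,\varphi+\eta)\ge J^*+2\int_0^T\!\!\int_\Omega g_j\varphi\eta-\int_0^T\!\!\int_\Omega\eta^2 .$$

Fix an open interval $I'$ compactly contained in $I$. Let $\eta$ be a multiple of $-\Delta e^{t\Delta}v$, where $v\in C_c^\infty(I')$, and optimize the multiple. Writing $\varphi=\chi_I\varphi_0+\varrho$ on $\Omega$, we obtain
$$\Big|\int_{I'}(g_j\varphi_0+R_j)\,v\Big|^2\le\tfrac12\big(J(\chi_j)-J^*\big)\|v'\|^2, \tag{22}$$
where
$$R_j=-e^{T\Delta}(g_j\chi_I\varphi_0)-\int_0^T\Delta e^{t\Delta}\big(g_j\varrho(t)\big)\,dt .$$
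By Theorem 2.2 and Gaussian kernel bounds, the last integrand is at most $C(t^{a-1}+1+\|\varphi(t)\|)$ on $I'$. For each $t$ it tends to zero uniformly, because $g_j\rightharpoonup0$. The first term of $R_j$ tends to zero for the same reason. Hence $R_j\to0$ uniformly on $I'$.

Divide $I'$ into $4N_j$ cells $(s_i,s_i+d)$, where $d=|I'|/(4N_j)$. The function $\chi_j$ is constant on at least $2N_j$ of them. For large $j$, on each of these cells $g_j\varphi_0+R_j$ has constant sign and modulus at least $\delta^2/2$.

Fix a nonzero $0\le v_0\in C_c^\infty(0,1)$. Let $v=\pm d\,v_0((x-s_i)/d)$ on these cells, with the matching signs, and $v=0$ elsewhere. Then $\|v'\|\le C$, and the integral in (22) is at least $cd$. Therefore $J(\chi_j)-J^*\ge cN_j^{-2}$, a contradiction. ∎

## 3 Concluding remarks

For a nonzero datum, the number of intervals needed to come within $\epsilon$ of the relaxed optimum is of order $\epsilon^{-1/2}$ as $\epsilon\to0$. Theorem 2.1 constructs designs of this size explicitly. Since they do not depend on the datum, the upper bound also holds for the worst-case cost $\sup_{\|u^0\|\le1}\overline J$. We have proved the lower bound only for a fixed datum.

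The constant $c$ in (4) comes from compactness and is not explicit. We do not know whether $N^2(J_N^*-J^*)$ converges, nor whether the optimal density is unique. In higher dimensions, a perimeter constraint would be the natural substitute for the number of intervals. Several of our steps, including Lemma 2.1 and the double periodicity argument in Lemma 2.3, would then need replacements.
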